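# Securing Unbounded Differential Privacy Against Timing Attacks at Vanishing Privacy Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A program is jointly output/timing private (JOT-DP) if its output and runtime together are differentially private. The main theorem of Ratliff and Vadhan [RV25] turns an $\varepsilon$-JOT-DP program that needs a public bound on the dataset size $n$ into one that needs no bound. The error is $O(n^{-c})$, which is optimal, but the privacy parameter grows to a constant $\varepsilon'>\varepsilon$. We show that this overhead can be made to vanish, and we determine how fast. In the same RAM model:

1. Error $n^{-c}$ is achievable for every program with overhead at most $(c+2)/n$ on datasets of size $n$.
2. The endpoint $\varepsilon'=\varepsilon$ is achievable.
   - For order-invariant programs over a finite record domain, the error is $O(1/n)$.
   - For arbitrary programs, it suffices to discard $O(\log n)$ random records.
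3. Both $1/n$ rates are optimal up to logarithmic factors. Among conversions that work by subsampling, the coefficient $c+2$ cannot be lowered below $c$, and the order $\log n$ is optimal.

Each conversion makes one call to the original program and has polynomial overhead in time.

## 1 Introduction

The time a program takes can betray the secrets it handles. This has long been exploited against cryptosystems [Koc96], and implementations of *differential privacy* (DP) [DMNS06] are exposed as well: query evaluation [HPN11] and noise sampling [JMRO22] have both been attacked through their runtimes. The following definition treats the runtime as part of the release.

**Definition 1.1** (Pure Joint Output/Timing Privacy [BDNT23, RV24]). The *view* $V_P(x)$ of a program $P$ on a dataset $x$ is the pair formed by its output and its runtime. $P$ is *$\varepsilon$-JOT-DP* if
$$\Pr[V_P(x)=y]\le e^{\varepsilon}\Pr[V_P(x')=y]$$
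for all $y$ and all *adjacent* $x,x'$, meaning that one arises from the other by inserting a record.

In the *upper-bounded* setting, the program receives a public bound $M\ge|x|$, and we write it as $P^M$. Padding to a worst-case runtime often gives JOT-DP there. In the *unbounded* setting no bound is available. The runtime must then grow with the dataset while concealing its size. We ask how much privacy budget this requires.

### 1.1 Limitations of Prior Approaches

Ben Dov, David, Naor, and Tzalik [BDNT23] convert an $\varepsilon$-DP program into an $\varepsilon'$-JOT-DP program for any $\varepsilon'>\varepsilon$. Their conversion has constant error, may be inefficient, and counts coin flips as time. Ratliff and Vadhan [RV25, Theorem 4.5] give an efficient conversion from the upper-bounded to the unbounded setting in the RAM model. It has error $O(n^{-c})$, and they show that the error cannot decay faster than polynomially. Their conversion has since been applied to sparse histograms [KLW25], and user-level timing privacy is studied in [GR26]. We know of no improvement to its privacy guarantee, which has two limitations.

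First, a constant share of the budget is spent on estimating $n$, however large $n$ is. Under a fixed total budget, the original mechanism must therefore run with a constant factor more noise. The case $\varepsilon'=\varepsilon$ is excluded.

Second, the conversion truncates the dataset to its first $m$ records. The analysis (in the June 2025 version) takes truncation to preserve adjacency, but it can double distances: the adjacent datasets $0^m$ and $10^m$ become $0^m$ and $10^{m-1}$. If $P^m$ releases $m$ and a Laplace estimate of the number of ones minus the number of zeros, the converted program has privacy loss at least $2\varepsilon$. For general $P$, that proof therefore covers only $\varepsilon'>2\varepsilon$. The general, inefficient extension theorem of [BCSZ18] also loses a factor of two. So a better size estimate would not be enough.

### 1.2 Our Results

Let $\ell_P(n)$ be the *privacy loss of $P$ at size $n$*: the least $\varepsilon$ for which Definition 1.1 holds on adjacent datasets of sizes $n$ and $n+1$, in both orders. We say that $P'$ *simulates $P$ with error $\gamma(n)$* if, on each $x$ of size $n$ and except with probability $\gamma(n)$, it chooses some $M\ge n$ and then returns a fresh sample of the output of $P^M(x)$. When that output distribution does not depend on $M$, the outputs of $P$ and $P'$ are within total variation distance $\gamma(n)$.

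**Theorem 3.4** (Vanishing Overhead, simplified). *Let $P$ be $\varepsilon$-JOT-DP in the upper-bounded setting. For every $\varepsilon'>\varepsilon$ and integer $c\ge1$, there is a RAM program $P'$ for the unbounded setting that simulates $P$ with error $n^{-c}$ and satisfies*
$$\ell_{P'}(n)\le\min\Big\{\varepsilon',\ \varepsilon+\frac{c+2}{n}\Big\}.$$
*It makes one call to $P^M$ and takes $O(M)$ further steps, where $M\le\mathrm{poly}(n)$ with high probability.*

Here $M$ is polynomial, whereas in [RV25] it is linear. Superlinear growth is unavoidable for conversions of this type (Theorem 4.2). We can also achieve $M=O(n^{1+\zeta})$, for any $\zeta>0$, with polynomially small overhead. With constant overhead we achieve $M=O(n)$, which establishes the guarantee stated in [RV25] for all $\varepsilon'>\varepsilon$ (Proposition 3.5).

The next two results have no overhead at any size. Their runtime guarantee is that of Theorem 3.4. Call $P$ *order-invariant* if permuting the records leaves its output distribution unchanged.

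**Theorem 3.6** (No Overhead over Finite Domains). *If $P$ is order-invariant over a finite record domain $\mathcal D$ and $\varepsilon$-JOT-DP in the upper-bounded setting, then some $\varepsilon$-JOT-DP program for the unbounded setting simulates it with error $O_\varepsilon(|\mathcal D|^2/n)$.*

**Theorem 3.9** (No Overhead for Arbitrary Programs). *If $P$ is $\varepsilon$-JOT-DP in the upper-bounded setting and $c\ge1$ is an integer, then there is an $\varepsilon$-JOT-DP program for the unbounded setting that, except with probability $2n^{-c}$, runs $P$ on its input with $O(c\log n/\min\{\varepsilon,1\})$ uniformly random records removed.*

For i.i.d. data, hiding the size from the runtime thus costs an additive $O(\log n)$ samples and no privacy budget.

Our main lower bound applies to every RAM program, however it is constructed.

**Theorem 4.1** (Lower Bound, informal). *A program that approximates randomized response on a parity, with error $\gamma(n)$ and overhead $\eta(n)$, has $\sum_n(\gamma(n)+\eta(n))=\infty$.*

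Hence neither the overhead in Theorem 3.4 (for $c\ge2$) nor the error in Theorem 3.6 can be improved to $O(1/(n\log^2n))$. Theorem 4.2 gives sharper bounds for subsampling conversions.

The Appendix extends the results to pure DP programs that have no timing guarantee. It also shows that, when time is counted in bit operations, this extension cannot be efficient for all expected polynomial-time programs unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

### 1.3 Techniques

We retain the outline of [RV25]: estimate the size in time determined by the estimate, shrink the dataset to fit, and call $P$. We replace both of the first two steps.

To estimate the size, we add logistic noise to $\log n$, which has sensitivity about $1/n$. Noise on a logarithmic scale was used for another purpose in [HMA+17].

To shrink the dataset, we delete each record independently with probability $p(n)$, which rises from $0$ to $1$ as $n$ approaches $M$. Changing the rate between sizes $n$ and $n+1$ costs privacy in proportion to $n(p(n+1)-p(n))$. Amplification by subsampling [KLN+11, BBG18] saves privacy in proportion to $p(n+1)$. When $p$ grows like a small power of $n$, the saving covers the cost. Only the first departure from $p=0$ must be paid for, and it can be made arbitrarily cheap.

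To remove the remaining $O(1/n)$, we first perturb $P$ slightly so that its loss at size $n$ is $\varepsilon-\Theta(1/n)$.

## 2 Preliminaries

**RAM Model.** We use the model of [RV25]. Cells hold natural numbers, each record occupies a fixed number of cells, and the input length is given. Arithmetic, memory access, branching, and drawing a uniform integer from a given range each take one step. A coin of rational bias can thus be tossed exactly in constant time. Programs halt with probability one. As in [RV25], we consider programs whose views do not depend on the execution environment, which we omit from the notation.

**Fixed-Time Routines.** A routine runs in *fixed time* if its runtime depends only on its public parameters. A scan of at most $M$ records is made fixed-time by always performing $M$ iterations and padding the branches to equal length.

**Privacy Loss.** For an upper-bounded program, $\ell_P(n)$ is the supremum of the losses of $P^M$ over $M\ge n+1$. Constants in $O(\cdot)$ may depend on the fixed parameters. We use the following inequality twice.

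**Fact 2.1.** *If $w\ge1$ and $q\in[0,1]$, then every $\rho$ between $q+(1-q)/w$ and $q+(1-q)w$ satisfies $|\ln\rho|\le\ln w-q(1-1/w)$.*

*Proof.* The upper endpoint is $w(1-q(1-1/w))\le we^{-q(1-1/w)}$. The product of the endpoints is at least $1$ by Cauchy–Schwarz. ∎

## 3 Pure Timing-Private Programs with Vanishing Overhead

Fix $\varepsilon>0$ and integers $a,k\ge1$. Throughout, $r=\lceil e^\varepsilon\rceil+1$ and $N=n+k$. The conversion also uses sequences of positive integers $m_j$ and $B_j$, chosen later.

> **Program 1.** Conversion to the Unbounded Setting
>
> **Input:** A dataset $x$ of size $n$.
>
> 1. Let $\theta_{-1}=0$ and $\theta_j=2^{aj}$ for $j\ge0$. In round $j=0,1,\dots$, continue with probability $(N^a+\theta_{j-1})/(N^a+\theta_j)$. Otherwise stop and set $J=j$.
> 2. Set $m=m_J$, $B=B_J$, and $M=2mB^r$. Compute the rate $p(n)$ of Lemma 3.2.
> 3. Form $S$ by deleting each record of $x$ independently with probability $p(n)$.
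> 4. Return the output of $P^M(S)$.

**Lemma 3.1.** *The runtime of step 1 is a function of $J$, and $J$ has privacy loss at most $a/N$ at size $n$. For $t>0$ and $\lambda\ge1$,*
$$\Pr[2^J\le t]\le(t/N)^a,\qquad \Pr[2^J>2\lambda N]\le\lambda^{-a}.$$

*Proof.* Every round takes the same number of steps. The continuation probabilities telescope to $\Pr[J>j]=N^a/(N^a+\theta_j)$. This gives the first tail bound at the largest $j$ with $2^j\le t$, and the second at the smallest $j$ with $2^j\ge\lambda N$. It also gives
$$\Pr[J=j]=\frac{N^a}{N^a+\theta_{j-1}}\cdot\frac{\theta_j-\theta_{j-1}}{N^a+\theta_j}.$$
Let $\rho=(1+1/N)^a\le e^{a/N}$. Increasing $n$ by one multiplies the first fraction by a number in $[1,\rho]$ and the second by a number in $[1/\rho,1]$. ∎

**Lemma 3.2.** *Let $m,B\ge1$ be integers and $M=2mB^r$. There is a nondecreasing rational function $p:\mathbb N\to[0,1]$, computable in fixed time $O(M)$, with $p(n)=0$ for $n\le m$, with $p(n)=1$ for $n\ge M$, and with*
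$$n\big(p(n+1)-p(n)\big)\le\frac{p(n+1)}{r-1}+\frac2B\,\mathbf 1[m\le n<2m].\tag{1}$$

*Proof.* Define integers $U(n)$ by $U(n)=0$ for $n\le m$, by $U(n)=(n-m)r^2M/m$ for $m\le n\le2m$, and by
$$U(n+1)=U(n)+\Big\lceil\frac{U(n)}{rn}\Big\rceil\qquad(n\ge2m).$$
Set $p(n)=\min\{1,U(n)/(Br^2M)\}$. Since $1+\frac1{rn}\ge(1+\frac1n)^{1/r}$, we have
$$U(M)\ge U(2m)\,(M/2m)^{1/r}=Br^2M.$$
So $p(M)=1$, and it suffices to tabulate $U$ up to $M$.

For $n<m$ or $n\ge M$, the left side of (1) is zero. For $m\le n<2m$, it is $n/(Bm)<2/B$. For $2m\le n<M$ we have $n\le U(n)/r^2$, and therefore
$$n\big(U(n+1)-U(n)\big)\le\frac{U(n)}r+\frac{U(n)}{r^2}\le\frac{U(n)}{r-1}.$$
This gives (1) if $p(n)<1$. If $p(n)=1$, the left side of (1) is again zero. ∎

When $n\ge M$, the subsample $S$ is empty and no record needs to be read. Hence $|S|\le M$ always holds, and steps 2 and 3 can be run in time $O(M)$ determined by $J$.

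**Lemma 3.3.** *Suppose $\ell_P(n)\le\varepsilon(n)$ for a nondecreasing function $\varepsilon(n)\le\varepsilon$. Let step 1 be any estimator with loss $\ell_0(n)$ whose runtime is a function of its output $J$. Then the program $P'$ given by Program 1 satisfies*
$$\ell_{P'}(n)\le\ell_0(n)+\varepsilon(n)+\sup_j\frac{2r}{B_j}\,\mathbf 1[m_j\le n<2m_j].$$

*Proof.* The view of $P'$ is a function of $J$ and the view of $P^M(S)$. It thus suffices to fix $J=j$ and bound the loss of the latter view by the last two terms.

Let $|x|=n$, and let $x'$ be $x$ with a record $z$ inserted. If $n\ge M$, both subsamples are empty and there is no loss. Otherwise, fix a view $y$ and put $f(S)=\Pr[V_{P^M}(S)=y]$. On adjacent subsequences of $x'$, the values of $f$ are within a factor $w=e^{\varepsilon(n)}\le r-1$.

Write $p=p(n)$, $p'=p(n+1)$, and $\Delta=p'-p$. Let $G(q)$ be the expectation of $f$ after deleting the records of $x$ at rate $q$. On input $x$, the view $y$ has probability $G(p)$.

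We raise the rate from $p$ to $p'$ one record at a time. Each step replaces $(1-p)\alpha+p\beta$ by $(1-p')\alpha+p'\beta$, where $\alpha$ and $\beta$ are the expectations with that record kept and deleted. These are within a factor $w$ of each other. So the two values differ by at most $\Delta(w-1)\min\{\alpha,\beta\}$, and both are at least $\min\{\alpha,\beta\}$. It follows that $G(p)$ and $G(p')$ are within a factor $e^{n\Delta(w-1)}$.

On input $x'$, condition on whether $z$ is deleted. The probability of $y$ lies between $(p'+(1-p')/w)G(p')$ and $(p'+(1-p')w)G(p')$. By Fact 2.1, the total loss is at most
$$\varepsilon(n)+(w-1)\Big(n\Delta-\frac{p'}w\Big).$$
By (1) and $w\le r-1$, the second term is at most $(2r/B)\,\mathbf 1[m\le n<2m]$. ∎

**Theorem 3.4** (Vanishing Overhead). *Let $a>c\ge1$ and $k\ge1$ be integers. Let $P$ be an upper-bounded RAM program with $\ell_P(n)\le\varepsilon(n)$, where $\varepsilon(n)\le\varepsilon$ is nondecreasing. There is a RAM program $P'$ for the unbounded setting such that:*

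1. *$\ell_{P'}(n)\le\varepsilon(n)+(a+1)/(n+k)$ for all $n\ge0$.*
2. *$P'$ simulates $P$ with error $(n+k)^{-c}$.*
3. *$P'$ makes one call to $P^M$ and takes $O(M)$ further steps. For a constant $C$ and all $\lambda\ge1$,*
$$\Pr\big[M>C(\lambda(n+k))^\kappa\big]\le\lambda^{-a},\qquad\text{where }\kappa=\Big\lceil\frac a{a-c}\Big\rceil\big(\lceil e^\varepsilon\rceil+2\big).$$

*Proof.* Let $s=\lceil a/(a-c)\rceil$. Run Program 1 with $m_j=2^{sj}$ and $B_j=2r(2m_j+k)$.

If $n<2m_j$, then $2r/B_j\le1/N$. So Lemmas 3.1 and 3.3 give item 1.

We have $S=x$ whenever $m_J\ge n$. By Lemma 3.1,
$$\Pr[m_J<n]\le\big(n^{1/s}/N\big)^a\le N^{a/s-a}\le N^{-c},$$
which is item 2.

Finally, $M=O(2^{s(r+1)J})=O(2^{\kappa J})$, so item 3 follows from the upper tail in Lemma 3.1. ∎

The version in Section 1.2 takes $\varepsilon(n)=\varepsilon$, $a=c+1$, and $k\ge(c+2)/(\varepsilon'-\varepsilon)$. For $a\ge2c$, the exponent $\kappa$ does not depend on $a$. A larger $a$ therefore makes any prescribed moment of $M$ polynomial in $n$, while the overhead remains $O(1/n)$.

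Other parameter choices give a smaller $M$.

**Proposition 3.5.** *Let $P$ be $\varepsilon$-JOT-DP in the upper-bounded setting, let $c\ge1$ be an integer, and let $\eta,\zeta>0$. Then $P$ can be simulated with error $O(n^{-c})$, by one call to $P^M$ and $O(M)$ further steps, with either of the following guarantees:*

1. *The loss is at most $\varepsilon+\eta$, and $M=O(n)$ with high probability.*
2. *The loss is at most $\varepsilon+O(n^{-\delta})$ for some $\delta>0$, and $M=O(n^{1+\zeta})$ with high probability.*

*Proof.* For item 1, we use [RV25, Lemmas 4.2–4.4], which do not involve truncation. They provide an $(\eta/2)$-JOT-DP estimator whose runtime is an affine function of its output $J$, with $\Pr[J<n/2]=O(n^{-c})$ and $\Pr[J>2n]\le e^{-\Omega(n)}$. Apply Lemma 3.3 to it with $m_j=2j+1$ and $B_j=\lceil4r/\eta\rceil$.

For item 2, take a large integer $s$ and run Program 1 with $a=(s+1)c$, $B_j=2^{\lceil j/s\rceil}$, and $m_j=2^jB_j$. Since $m_j\le B_j^{s+1}$, Lemma 3.3 bounds the overhead by $O(n^{-1/(s+1)})$. The event $m_J<n$ forces $2^J<n^{s/(s+1)}$, which has probability at most $N^{-c}$. Except with probability $N^{-c}$, we also have $2^J\le2N^{1+1/s}$. In that case $M=O(2^{J(1+(r+1)/s)})=O(n^{1+\zeta})$ if $s$ is large enough. ∎

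### 3.1 Pure JOT-DP RAM Programs with No Overhead

By Theorem 3.4, an upper-bounded program with loss at most $\varepsilon-(a+1)/(n+k)$ converts into an $\varepsilon$-JOT-DP program. We give two ways to create this slack. From now on, $w=e^\varepsilon$.

**Theorem 3.6** (No Overhead over Finite Domains). *Let $P$ be an order-invariant RAM program over a finite record domain $\mathcal D$ that is $\varepsilon$-JOT-DP in the upper-bounded setting. Some $\varepsilon$-JOT-DP RAM program for the unbounded setting simulates $P$ with error $O_\varepsilon(|\mathcal D|^2/n)$ and has the runtime guarantee of Theorem 3.4.*

*Proof.* Fix a constant $a\ge2$ and a rational $v\in(1,w)$. Set
$$K=\frac{v+1}{v-1},\qquad A=\Big\lceil\frac{(|\mathcal D|+a+1)\,wK}{w-v}\Big\rceil,\qquad k=2A,\qquad\lambda_n=\frac A{n+k}\le\frac12 .$$
Let $Z$ have the Discrete Laplace distribution $\Pr[Z=i]=v^{-|i|}/K$.

Define $\widetilde P^M$ on a dataset of size $n\le M$ as follows. It counts the occurrences of each element of $\mathcal D$. It selects each count independently with probability $\lambda_n$, adds a fresh copy of $Z$ to each selected count, and clamps the results to $[0,M]$. It then calls $P^{|\mathcal D|M}$ on the sorted dataset with these counts.

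The preparation takes fixed time $O(|\mathcal D|M)$. Indeed, because of the clamping, each noise value can be generated from a coin deciding whether $Z=0$, a sign, and $M$ coins of bias $1/v$.

Consider adjacent datasets of sizes $n$ and $n+1$. First suppose that both executions use the rate $\lambda=\lambda_n$. The datasets differ in one count, and we condition on the selection and noise for all other counts. Fix a view. For one of the datasets, let $f$ and $h$ be its probabilities when the remaining count is unselected and selected, respectively. Put $g=(1-\lambda)f+\lambda h$, and define $f',h',g'$ likewise for the other dataset. Then:

- $f'\le wf$, because the two sorted datasets are adjacent.
- $h'\le vh$, because the noisy count is $(\ln v)$-DP.
- $h\ge f/K$, because $Z=0$ with probability $1/K$. Hence $h\ge g/K$.

Consequently,
$$g'\le wg-\lambda(w-v)h\le wg\Big(1-\frac{\lambda(w-v)}{wK}\Big)\le wg\,e^{-(|\mathcal D|+a+1)/N}.$$
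The same holds with the two datasets exchanged.

The larger dataset actually uses the rate $\lambda_{n+1}$. Both $\lambda_n/\lambda_{n+1}$ and $(1-\lambda_{n+1})/(1-\lambda_n)$ lie in $[1,1+1/N]$, the latter because $\lambda_n\le1/2$. So the probability of each selection pattern changes by a factor of at most $e^{|\mathcal D|/N}$. Altogether,
$$\ell_{\widetilde P}(n)\le\varepsilon-(a+1)/N.$$

Apply Theorem 3.4 to $\widetilde P$ with $c=1$. The result is $\varepsilon$-JOT-DP. It calls $P$ on the sorted input except with probability at most $1/N+|\mathcal D|\lambda_n=O_\varepsilon(|\mathcal D|^2/n)$. ∎

**Corollary 3.7** (Laplace Mechanism with No Overhead). *Let the records lie in $\{0,\dots,\Delta\}$, let $e^{\varepsilon/\Delta}$ be rational, and let $\Pr[Z=i]\propto e^{-\varepsilon|i|/\Delta}$. There is an $\varepsilon$-JOT-DP RAM program for the unbounded setting whose output is within total variation distance $O(1/n)$ of $\max\{0,\sum_ix_i+Z\}$.*

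*Proof.* Let $P^M$ release $\sum_ix_i+Z$ clamped to $[0,2\Delta M]$, in fixed time. For $M\ge n$, the upper clamp changes the result with probability at most $e^{-\varepsilon n}$. Apply Theorem 3.6. ∎

For arbitrary programs, we create slack by deleting a slowly growing number of records.

**Lemma 3.8.** *Let $1>q_1\ge q_2\ge\dots>0$, and let $P$ be $\varepsilon$-JOT-DP in the upper-bounded setting. On a dataset of size $n\le M$, let $\widetilde P^M$ draw independent bits $b_i\sim\mathrm{Bernoulli}(q_i)$, delete a uniformly random set of $D=b_1+\dots+b_n$ records in fixed time, and call $P^M$. Then*
$$\ell_{\widetilde P}(n)\le\varepsilon-q_{n+1}(1-1/w).$$

*Proof.* Let $I$ be the set of the $n$ positions of $x$, and let $x'$ have one further position $z$. Write $b=b_{n+1}$, $q=q_{n+1}$, and $D'=D+b$. We couple the deleted sets $R\subseteq I$ and $R'\subseteq I\cup\{z\}$.

Condition on $D'=d$. Since $q$ is the smallest of the $n+1$ biases, exchanging the values of $b_i$ and $b$ shows that $\Pr[b_i=1\mid D'=d]\ge\Pr[b=1\mid D'=d]$ for every $i$. These $n+1$ conditional probabilities sum to $d$, so
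$$\Pr[b=1\mid D'=d]\le\frac d{n+1}.$$
We can therefore draw a bit $\xi\ge b$ with $\Pr[\xi=1\mid D'=d]=d/(n+1)$.

Given these variables, let $R_0$ be a uniform subset of $I$ of size $d-\xi$. Let $R'=R_0\cup\{z\}$ if $\xi=1$, and $R'=R_0$ otherwise. Then $R'$ is a uniform $d$-subset of $I\cup\{z\}$, as required for $x'$. Let $R=R_0$ if $\xi=b$. Otherwise, obtain $R$ by adding a uniform element of $I\setminus R_0$ to $R_0$.

Given $(D,b)$, the set $R$ is a uniform $D$-subset of $I$. Thus it has the distribution required for $x$. Since $D$ is independent of $b$, so is $R$.

If $b=1$, the two surviving datasets are equal. If $b=0$, they are adjacent. By independence, the probability of any view on $x'$ lies between $q+(1-q)/w$ and $q+(1-q)w$ times its probability on $x$. Fact 2.1 completes the proof. ∎

**Theorem 3.9** (No Overhead for Arbitrary Programs). *Let $P$ be an $\varepsilon$-JOT-DP RAM program in the upper-bounded setting, and let $c\ge1$ be an integer. There is an $\varepsilon$-JOT-DP RAM program for the unbounded setting with the runtime guarantee of Theorem 3.4 and the following property. For $n\ge2$, except with probability $2n^{-c}$, it runs $P$ on its input with $O(c\log n/\min\{\varepsilon,1\})$ uniformly random records removed.*

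*Proof.* Take $a=c+1$, $A=\lceil(a+1)/(1-1/w)\rceil$, $k=A+1$, and $q_{n+1}=A/(n+k)$. The deletions in Lemma 3.8 take fixed time $O(M)$: delete each record in turn with probability equal to the number of deletions remaining divided by the number of records remaining.

The lemma gives loss at most $\varepsilon-(a+1)/N$. So Theorem 3.4 yields an $\varepsilon$-JOT-DP program that simulates $\widetilde P$ with error $n^{-c}$. Finally, $\mathbb E[D]\le\mu:=A(1+\ln n)$, and a Chernoff bound gives $\Pr[D\ge6\mu]\le2^{-6\mu}\le n^{-c}$. ∎

## 4 Lower Bounds for JOT-DP Conversions

In this section $w=e^\varepsilon>1$ is rational. *Randomized response on parity* takes a dataset of bits and reports its parity correctly with probability $w/(1+w)$. It is order-invariant, and it is $\varepsilon$-JOT-DP in the upper-bounded setting after padding. Theorems 3.4 and 3.6 both apply to it.

**Theorem 4.1** (Lower Bound for Arbitrary Programs). *Let $P'$ be a RAM program for the unbounded setting with outputs in $\{0,1\}$ and $\ell_{P'}(n)\le\varepsilon+\eta(n)$, where $\eta\ge0$. Suppose that on every dataset of size $n$ its output is within total variation distance $\gamma(n)$ of randomized response on parity. Then $\sum_n(\eta(n)+\gamma(n))=\infty$.*

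*Proof.* Suppose the sum is finite. For a time limit $t$ chosen below, let $u(x)$ and $v(x)$ be the probabilities of halting within $t$ steps with the right and the wrong answer, respectively. Let $|x|=n$, and let $x^+$ be $x$ with a $1$ appended. Right answers for $x$ are wrong for $x^+$, so privacy gives
$$v(x^+)\ge e^{-\eta(n)}u(x)/w.\tag{2}$$
Next, apply privacy to the event of giving the right answer for $x^+$ after more than $t$ steps. Together with accuracy, this gives
$$\frac w{1+w}-\gamma(n+1)-u(x^+)\le we^{\eta(n)}\Big(\frac1{1+w}+\gamma(n)-v(x)\Big).$$
Hence
$$u(x^+)\ge w\,v(x)-\delta_n,\tag{3}$$
where $\delta_n=e^{\eta(n)}-1+we^{\eta(n)}\gamma(n)+\gamma(n+1)$. The sequence $\delta_n$ is summable and does not depend on $t$.

Combining (2) and (3) gives $u(1^{n+2})\ge u(1^n)-\eta(n)-\delta_{n+1}$. Choose $n_0$ with $\sum_{n\ge n_0}(\eta(n)+\delta_n)\le1/4$ and $w/(1+w)-\gamma(n_0)>1/2$. Then choose $t$ with $u(1^{n_0})\ge1/2$. Writing $u_n=\max_{|x|=n}u(x)$, we obtain $u^*:=\limsup_nu_n\in[1/4,1]$.

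In $t$ steps the program can access or output only $O(t)$ input cells. So for each $x$, some position is involved in these steps with probability $O(t/n)$. Flipping that bit changes the parity and gives a dataset $\tilde x$ with $v(\tilde x)\ge u(x)-O(t/n)$. Applying (3) to $\tilde x$ yields
$$u_{n+1}\ge wu_n-O(t/n)-\delta_n.$$
Thus $u^*\ge wu^*$, a contradiction. ∎

A *subsampling conversion* draws a bound $M$ and a subsequence $S$ of $x$ with $|S|\le M$, and returns the output of $P^M(S)$. The distribution of $(M,S)$ may depend on $x$ and $\varepsilon$, but not otherwise on $P$. The conversions of [RV25] have this form, as do those of Theorems 3.4 and 3.9. Write $D=|x|-|S|$.

**Theorem 4.2** (Lower Bounds for Subsampling Conversions). *Let the records lie in $\mathbb N$. Suppose a subsampling conversion has loss at most $\varepsilon+\eta(n)<\infty$ for every upper-bounded $\varepsilon$-JOT-DP program. Let $a\ge0$ and $c,\beta>0$.*

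1. *If $\eta(n)\le a/n$ for $n\ge1$ and $\Pr[D>0]=O(n^{-c})$, then $a\ge c$. If $a>c$, then for every large $n$ some dataset of size $n$ has $M=\Omega(n^{a/(a-c)})$ with probability at least $1/2$.*
2. *If $\eta\equiv0$, and $\Pr[M\ge t]=O(t^{-\beta})$ on the empty dataset, then on every dataset of size $n$ we have $D>\beta\ln n/(2\varepsilon)$ with probability $1-O(n^{-\beta/2})$.*

*Proof.* We test the conversion on programs of the following kind. Let $f(S)$ be either $w^{|S|}$ or $w^{|S|-2\cdot\mathbf 1[z\in S]}$ for a fixed record $z$. Both change by a factor of at most $w$ between adjacent datasets. For a finite set $\mathcal M$, let $P^M(S)$ output $1$ with probability $\alpha f(S)\mathbf 1[M\in\mathcal M]$ and $0$ otherwise, in fixed time. Choose the rational $\alpha>0$ so that this probability never exceeds $1-1/w$. Then $P$ is $\varepsilon$-JOT-DP. Therefore $\mathbb E_x[f(S)\mathbf 1[M\in\mathcal M]]$ changes by a factor of at most $we^{\eta(n)}$ between adjacent datasets of sizes $n$ and $n+1$.

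*Item 1.* Let $\gamma(n)=O(n^{-c})$ bound $\Pr[D>0]$. Fix an integer $L$ and put
$$H(x)=\mathbb E_x\big[w^{-D}\mathbf 1[M<L]\big].$$
Let $x'$ consist of $n+1$ distinct records, and let $x$ be $x'$ without the record $z$. The second test function gives
$$H(x)\le e^{\eta(n)}\Big(H(x')+(w^2-1)\,\mathbb E_{x'}\big[w^{-D}\mathbf 1[z\notin S]\big]\Big).$$
The average of the last expectation over $z\in x'$ is $\mathbb E_{x'}[Dw^{-D}]/(n+1)$, which is at most $\gamma(n+1)/(\varepsilon(n+1))$. So some choice of $z$ satisfies
$$H(x)\le e^{a/n}\big(H(x')+O((n+1)^{-c-1})\big).$$

Start from a dataset of $L$ distinct records. There $H\le\gamma(L)$, because $M<L$ forces $D>0$. Remove records one at a time as above, using $\prod_{l=n}^{i-1}e^{a/l}\le e^a(i/n)^a$. For each $1\le n<L$, we reach a dataset $x$ of size $n$ with
$$\Pr_x[M<L]\le H(x)+\gamma(n)=O\Big(n^{-c}+n^{-a}L^{a-c}+n^{-a}\sum_{i=n+1}^Li^{a-c-1}\Big).\tag{4}$$

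If $a<c$, then (4) is $O(n^{-c})$ uniformly in $L$. Fix $n$ so that it is at most $1/2$. Group privacy, applied to the program that reports only whether $M\ge L$, gives $\Pr_x[M\ge L]\le C_n\Pr_\emptyset[M\ge L]$, with $C_n$ independent of $x$ and $L$. This tends to $0$ as $L\to\infty$, a contradiction.

If $a>c$, then (4) is $O(n^{-a}L^{a-c})$. This is at most $1/2$ when $L$ is a small enough constant times $n^{a/(a-c)}$.

*Item 2.* Apply the first test function along a path from the empty dataset to $x$, once for each value of $M$. Summing over $M\ge n/2$ gives
$$\mathbb E_x\big[w^{-D}\mathbf 1[M\ge n/2]\big]\le\Pr_\emptyset[M\ge n/2]=O(n^{-\beta}).$$
For large $n$, the event $D\le\beta\ln n/(2\varepsilon)$ implies both $M\ge n/2$ and $w^{-D}\ge n^{-\beta/2}$. Markov's inequality finishes the proof. ∎

The conversion in Theorem 3.9 meets the tail condition of item 2, as does any subsampling conversion with $\mathbb E_\emptyset[M]<\infty$. We leave open the logarithmic gap between Theorem 4.1 and our upper bounds.

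## A Appendix

Our conversions start from a program that is JOT-DP in the upper-bounded setting. A timeout, combined with the mixing technique of Balcer and Vadhan, supplies such a program when only the output is known to be private.

**Lemma A.1.** *Let $P$ be a RAM program whose output is an $\varepsilon$-DP bit string, and let $\gamma_M=(M+1)^{-c}$ for integers $M,c\ge1$. Suppose that on every dataset of size at most $M$:*

- *the output is longer than $L(M)$ with probability at most $\gamma_M$;*
- *the runtime exceeds $\tau(M)$ with probability at most $\frac{w-1}{w+1}\,2^{-L(M)-1}\gamma_M$.*

*Then there is an $\varepsilon$-JOT-DP program $P^M$ whose output is within total variation distance $3\gamma_M$ of that of $P$. Given $L(M)$ and $\tau(M)$, it runs in fixed time $O(M+L(M)+\tau(M))$.*

*Proof.* We use the following result of [BV19]. Suppose a mechanism is within total variation distance $\delta$ of an $\varepsilon$-DP mechanism on every input, and both have finite range $\mathcal Y$. If $\delta\le\frac{w-1}{w+1}\cdot\frac{\gamma}{(1-\gamma)|\mathcal Y|}$, then replacing its output by a uniform element of $\mathcal Y$ with probability $\gamma$ makes it $\varepsilon$-DP.

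Let $\mathcal Y$ consist of $\bot$ and the strings of length at most $L(M)$, so $|\mathcal Y|=2^{L(M)+1}$. Mapping longer outputs of $P$ to $\bot$ preserves $\varepsilon$-DP. Simulate $P$ for $\tau(M)$ steps in fixed time, apply this mapping, and use $\bot$ if $P$ has not halted. Now apply the cited result with $\gamma=\gamma_M$. The mapping, the timeout, and the mixing each contribute error at most $\gamma_M$. ∎

Over a finite record domain, suitable $L$ and $\tau$ can always be computed by enumerating the finitely branching executions of $P$. Theorems 3.4, 3.6, and 3.9 then hold without any timing assumption on $P$, at an additional error of $O(n^{-c})$.

The result is efficient if $P$ has polynomially long outputs and exceeds $j\cdot\mathrm{poly}(n)$ steps with probability at most $2^{-j}$ for every $j$. A polynomial bound on the expected runtime alone is not enough. Thus the efficiency question of [BDNT23] has a negative answer for general compilers, unless the polynomial hierarchy collapses.

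For the next theorem only, programs use fair coins and time is counted in bit operations. Call $(P,1^d,1^t)$ *admissible* if $P$ is $(\ln2)$-DP on datasets of $d$-bit records and has expected runtime at most $t(n+1)$ on each dataset of size $n$.

**Theorem A.2.** *Fix a constant $\varepsilon'$. Suppose a polynomial-time algorithm maps each admissible triple to an $\varepsilon'$-JOT-DP program $P'$ that, on every dataset, is within total variation distance $1/4$ of $P$ and halts in $\mathrm{poly}(|P|,d,t,n)$ steps with probability at least $3/4$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* We use the following case of Drucker's direct product theorem [Dru13]. Suppose polynomial-size probabilistic circuits, given any $m^2$ formulas of length $m$, decide the satisfiability of all of them correctly with probability at least $2^{-O(m)}$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Guessing the number of satisfiable formulas, as we do below, also follows that work.

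Given such formulas, with $m\ge4$, let $I^*$ index the satisfiable ones. Guess $s=|I^*|$ uniformly from $\{0,\dots,m^2\}$. Call a record *valid* if it lists $s$ distinct indices together with a satisfying assignment for each. If the guess is right, valid records exist and they all list $I^*$.

Let $P$ compute $v$, the number of valid records capped at $2m$. With probability $2^v/(2^v+2^m)$ it outputs $I^*$, and otherwise it outputs $\bot$. When $I^*$ is needed, it is read from a valid record if there is one, and found by exhaustive search if not.

For the right guess, both output probabilities change by a factor of at most $2$ between adjacent datasets. The search takes time $2^m\mathrm{poly}(m)$ and occurs with probability at most $2^{-m}$. So $P$ is admissible with $d,t\le\mathrm{poly}(m)$.

On $2m$ valid records, $P$ outputs $I^*$ with probability at least $0.9$. Hence $P'$ outputs $I^*$ within $\mathrm{poly}(m)$ steps with probability at least $0.4$. By group privacy for the view, the same event has probability at least $0.4\,e^{-2\varepsilon'm}$ on the empty dataset.

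So guessing $s$, compiling $P$, and running $P'$ on the empty dataset for $\mathrm{poly}(m)$ steps finds $I^*$ with probability $2^{-O(m)}$. Drucker's theorem gives the conclusion. ∎
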